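# Minimax rates for the area under prevalence-weighted Kaplan–Meier curves when survival drifts monotonically across many cohorts

Claude

*Autonomous unpublished manuscript*

## Abstract

The area under a prevalence-weighted Kaplan–Meier curve is asymptotically normal when the number $d$ of cohorts is fixed. We determine how far this can be extended when each successive cohort is stochastically more heavily censored and survival drifts monotonically. We assume continuous survival and censoring curves and a fixed positive probability of reaching the horizon, but no bound on the hazards.

If survival improves across cohorts, merging adjacent cohorts gives the rate $n^{-1/2}$ and the usual normal limit for every $d$. If survival worsens, the minimax error for $2\le d\le n$ has exact order
$$n^{-1/2}+\frac dn\sqrt{\log d}\;e^{-2\sqrt{\kappa\log d}},$$
with $\kappa$ explicit, and uniformly consistent estimation is possible if and only if $d\le n^{1+o(1)}$. The least favorable cohorts alternate deaths and censorings at Chebyshev nodes.

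## 1 Introduction

The product-limit estimator of Kaplan and Meier [1] recovers a survival curve from right-censored lifetimes by letting those still under observation stand in for those who were censored. This can fail in a population made of entry cohorts. Later cohorts are typically censored sooner and may survive differently, so the individuals who remain need not resemble those who were lost.

A standard remedy is to estimate one curve per cohort and average the curves by prevalence (cf. [2]). Populations can then be compared through the area between their curves, in the manner of Pepe and Fleming [3]. Heuser, Huynh and Chang [4] studied the normal limit of this area for a fixed number of cohorts. Their application was the prioritization of disability claims, where cohorts are defined by application date, censoring is progressive, and medical advances change survival over time. Dates can be binned as finely as one likes, so it is natural to ask how many cohorts any such method can tolerate.

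The closest results concern treatment effects with an unordered covariate taking $d$ values. Zeng, Balakrishnan, Han and Kennedy [5] proved a lower bound of order $n^{-1/2}+d/(n\log n)$ on the root mean squared error for $d\lesssim n\log n$, and Tan and Syrgkanis [6] report a matching estimator. If the effect is the same in all categories, $d=o(n^2)$ suffices for consistency [5]. For censored data, Bladt, Henzi, van den Heuvel and Ziegel [7] study regression under stochastic order. They show that the pooled Kaplan–Meier curve of two ordered groups can converge to a limit outside the range of the two true curves. To our knowledge, the minimax risk for ordered cohorts has not been determined.

We determine it here, up to constants, for all $n$ and $d$ in the model of Section 2. One might expect the direction of the drift to be irrelevant, as it is for a missing outcome, whose sign can simply be reversed. Under right censoring it is decisive. With improving survival, the number of cohorts has no effect on the rate. With worsening survival and $d\gg n^2$, the limiting minimax risk is the same as if no order were assumed.

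Several of our tools are borrowed. The lower bound uses the pulse sequence introduced by Uhrig [8] in quantum control, the Fourier argument by which Yang and Liu [9] proved its universality, and a randomization of times due to Jakobsen [10]. The upper bound uses Chebyshev bias correction (cf. [11]), the exponential transform of the Markov moment problem [12], and the observation in [5] that well-populated categories can stand in for similar ones.

## 2 Statistical method

Fix a horizon $\tau>0$ and $h\in(0,1)$. An individual belongs to cohort $Z=z\in\{1,\dots,d\}$ with unknown probability $q_z\ge0$. Given $Z=z$, the death time $T$ and the censoring time $T'$ are independent, with survival functions $S_{z,t}$ and $C_{z,t}$. These functions equal one at $t=0$, are continuous on $[0,\tau]$, and satisfy
$$S_{z,\tau}\,C_{z,\tau}\ge h. \tag{2.1}$$
We observe $n$ independent copies of $(Z,Y,\Delta)$, where $Y=\min(T,T',\tau)$ and $\Delta=1\{T\le\min(T',\tau)\}$.

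The population survival curve is $\theta_t=\sum_zq_zS_{z,t}$, and the target is its area
$$\mu=\int_0^\tau\theta_t\,dt=\sum_zq_z\phi_z,\qquad \phi_{z,t}=\int_t^\tau S_{z,s}\,ds,\qquad\phi_z=\phi_{z,0}.$$
For fixed $d$ and a common horizon, the one-population asymptotic variance in [4] is
$$\sigma^2=\sum_zq_z(\phi_z-\mu)^2+\sum_zq_zv_z,\qquad v_z=-\int_0^\tau\Big(\frac{\phi_{z,t}}{S_{z,t}}\Big)^2\frac{dS_{z,t}}{C_{z,t}}. \tag{2.2}$$

Censoring is *progressive* if $C_{z,t}$ is nonincreasing in $z$ for each $t\le\tau$. A model with progressive censoring is called

- *improving* if $S_{z,t}$ is nondecreasing in $z$ for each $t\le\tau$;
- *worsening* if $S_{z,t}$ is nonincreasing in $z$ for each $t\le\tau$.

Let $R^\uparrow(n,d)$ and $R^\downarrow(n,d)$ be the minimax risks $\inf_{\check\mu}\sup\mathbb E|\check\mu-\mu|$ over these two classes. Let $R(n,d)$ be the minimax risk when no order is imposed on either curve.

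For improving survival we apply the weighted estimator to merged cohorts. Put $m=\lfloor n^{1/3}\rfloor$ and $J=\lfloor n/(m+1)\rfloor$. Sort the sample by cohort, breaking ties at random, and cut off $J$ consecutive runs of $m+1$ individuals. The last member of each run serves only as a divider. Let $\hat\phi_{(j)}$ be the area on $[0,\tau]$ under the Kaplan–Meier curve of the other $m$ members of run $j$, with the curve held constant after the last observation. Define
$$\hat\mu=\frac1J\sum_{j=1}^J\hat\phi_{(j)},\qquad
\hat\sigma^2=\frac1J\sum_{j=1}^J(\hat\phi_{(j)}-\hat\mu)^2+\frac m{2J}\sum_{j=1}^{J-1}(\hat\phi_{(j+1)}-\hat\phi_{(j)})^2. \tag{2.3}$$

For worsening survival the relevant quantities are
$$\rho=\frac{1-\sqrt h}{1+\sqrt h},\qquad\kappa=\log\frac1\rho,\qquad
r(n,d)=\max_{k\in\{1,2,\dots\}}\rho^k\min\Big\{1,\frac{k\,d^{1-1/k}}n\Big\}. \tag{2.4}$$
Constants implied by $\asymp$ and $\lesssim$ depend only on $h$ and $\tau$.

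**Theorem 1.** *In the model above, the following hold.*

*(a) For all $n$ and $d$, $R^\uparrow(n,d)\asymp n^{-1/2}$, and $\hat\mu$ attains this rate. Along any sequence of improving models with $\liminf\sigma>0$, however fast $d$ grows,*
$$\hat\sigma^2-\sigma^2\xrightarrow{p}0,\qquad\sqrt n\,(\hat\mu-\mu)/\hat\sigma\xrightarrow{d}N(0,1).$$

*(b) For all $n$ and $d$,*
$$R^\downarrow(n,d)\asymp n^{-1/2}+r(n,d).$$

*(c) If $n\to\infty$ and $d/n^2\to\infty$, then $R^\downarrow(n,d)$ and $R(n,d)$ both converge to $\frac\tau2(1-\sqrt h)^2$.*

For two independent samples of size $n$, the minimax risk for the area difference $\mu^{(1)}-\mu^{(2)}$ lies between one and two times the one-population risk. The same rates therefore govern the two-sample problem of [4]. For improving populations, part (a) also gives an asymptotically valid normal test of equal areas.

**Corollary 2.** *For worsening models:*

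*(i) If $2\le d\le n$, then $R^\downarrow(n,d)\asymp n^{-1/2}+\frac dn\sqrt{\log d}\,e^{-2\sqrt{\kappa\log d}}$.*

*(ii) $R^\downarrow(n,d_n)=O(n^{-1/2})$ if and only if $d_n=O\big(\sqrt{n/\log n}\;e^{\sqrt{2\kappa\log n}}\big)$.*

*(iii) $R^\downarrow(n,d_n)\to0$ if and only if $\limsup\log d_n/\log n\le1$.*

*(iv) Let $d_n/n^2\to\infty$ and $0<\gamma<\tau(1-\sqrt h)^2$. With two samples of size $n$, every level-$\alpha$ test of $\theta^{(1)}\equiv\theta^{(2)}$ has worst-case power at most $\alpha+o(1)$ against $|\mu^{(1)}-\mu^{(2)}|\ge\gamma$.*

The sharp lower bound uses extremely concentrated hazards. If we give up the exact value of $\rho$, hazards of order $d$ are enough.

**Proposition 3.** *There are $A>0$ and $\rho_0\in(0,1)$, depending only on $h$, such that the lower bound in Theorem 1(b), with $\rho_0$ in place of $\rho$, holds over worsening models whose death and censoring hazard rates are at most $Ad/\tau$.*

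All proofs are in Appendix A.

## 3 Numerical illustration

The mechanism behind the lower bound can be checked by hand. Take $h=1/4$, so that $\rho=1/3$. Suppose a cohort loses $3/16$, then $6/16$, then $3/16$ of its original members, under one of two schedules.

| Schedule | First $3/16$ | Next $6/16$ | Last $3/16$ | Survival at $\tau$ |
|---|---|---|---|---|
| $+$ | die | censored | die | $\frac{13}{16}\cdot\frac47=\frac{13}{28}$ |
| $-$ | censored | die | censored | $\frac7{13}$ |

Draw two individuals who leave before $\tau$, and record their fates in time order. Each of the four possible records has probability $1/4$ under both schedules. If each cohort runs on its own unknown clock, the actual times can be made to add almost no information. Telling the schedules apart then requires three members of one cohort, and with $d\gg n^{3/2}$ equally likely cohorts there is usually no such triple.

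The same construction can hide the schedule until $k$ members of a cohort are seen. For $k=2$ the two survival probabilities are $5/8$ and $2/5$, and for $k=4$ they are $41/80$ and $20/41$. The gap has order $\rho^k$. The total prevalence that can be spread over $d$ cohorts without producing a $k$-tuple has order $\min\{1,kd^{1-1/k}/n\}$. These are the two factors in (2.4).

## 4 Discussion and conclusion

Under progressive censoring and (2.1), the fixed-$d$ normal limit for the area extends to any number of cohorts when survival improves, provided adjacent cohorts are merged. When survival worsens, no estimator keeps the rate $n^{-1/2}$ uniformly beyond $n^{1/2+o(1)}$ cohorts.

The asymmetry comes from the order of deaths and censorings. In an improving model, death times move later as censoring times move earlier, so a given quantile of one passes a given quantile of the other at most once. This bounds the total bias from merging. In a worsening model both move earlier, and they can interleave afresh in every cohort.

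The lower bounds are worst-case statements and need large hazards. If the death hazards are bounded by a fixed constant, the integrals in (A.2) have a bounded sum in either direction, and $\hat\mu$ again has error $O(n^{-1/2})$. The estimator that attains the rate in part (b) requires $h$ and $d$, and we make no claim about its performance in moderate samples.

## References

1. E. L. Kaplan and P. Meier. Nonparametric estimation from incomplete observations. *J. Amer. Statist. Assoc.* 53 (1958), 457–481.
2. S. Murray and A. A. Tsiatis. Nonparametric survival estimation using prognostic longitudinal covariates. *Biometrics* 52 (1996), 137–151.
3. M. S. Pepe and T. R. Fleming. Weighted Kaplan–Meier statistics: a class of distance tests for censored survival data. *Biometrics* 45 (1989), 497–507.
4. A. Heuser, M. Huynh and J. C. Chang. Asymptotic convergence in distribution of the area bounded by prevalence-weighted Kaplan–Meier curves using empirical process modeling. arXiv:1701.02424.
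5. Z. Zeng, S. Balakrishnan, Y. Han and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
6. J. Tan and V. Syrgkanis. CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511, Section 6.2.
7. M. Bladt, A. Henzi, B. van den Heuvel and J. Ziegel. Survival isotonic distributional regression. arXiv:2608.02914, Appendix B.
8. G. S. Uhrig. Keeping a quantum bit alive by optimized π-pulse sequences. *Phys. Rev. Lett.* 98 (2007), 100504.
9. W. Yang and R.-B. Liu. Universality of Uhrig dynamical decoupling for suppressing qubit pure dephasing and relaxation. *Phys. Rev. Lett.* 101 (2008), 180403.
10. S. K. Jakobsen. A numbers-on-foreheads game. *MFCS* 2015. The result used is restated as Theorem 10 in S. K. Jakobsen, T. B. Sørensen and V. Conitzer, Timeability of extensive-form games, arXiv:1502.03430.
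11. Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47 (2019), 857–883.
12. M. G. Krein and A. A. Nudel'man. *The Markov Moment Problem and Extremal Problems.* Amer. Math. Soc., 1977.
13. R. D. Gill. *Censoring and Stochastic Integrals.* Mathematical Centre Tracts 124, 1980.
14. A. Tsiatis. A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci. USA* 72 (1975), 20–22.
15. A. V. Peterson. Bounds for a joint distribution function with fixed sub-distribution functions: application to competing risks. *Proc. Natl. Acad. Sci. USA* 73 (1976), 11–13.

## Appendix A. Proof of the main theorem

*Overview of the proof.* Section A.1 records moment bounds for one Kaplan–Meier area. Section A.2 controls the effect of merging and proves part (a). Section A.3 constructs cohorts that cannot be distinguished from fewer than $k$ members, which gives the lower bound in (b). Section A.4 gives the matching estimator. Section A.5 proves part (c), Corollary 2 and Proposition 3.

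### A.1 Preliminaries and notation

Rescale time so that $\tau=1$, and put $a=1-h$. Then
$$\frac2a-1=\frac{1+h}{1-h}=\frac{\rho+\rho^{-1}}2. \tag{A.1}$$
Constants in $O(\cdot)$ depend only on $h$. We write $\Lambda=-\log S$, and drop the index $z$ when only one cohort is involved.

All three minimax risks are nondecreasing in $d$, since cohorts of prevalence zero may be added. They are also $\gtrsim n^{-1/2}$. To see this, take identical uncensored cohorts with $S_t=1-pt$, and apply Le Cam's two-point bound to $p=a/2$ and $p=a/2+cn^{-1/2}$ for small $c$. In upper bounds we may assume that $n$ exceeds a constant depending on $h$.

**Lemma 4.** *The Kaplan–Meier area $\hat\phi$ of $m$ independent observations from one cohort satisfies*
$$|\mathbb E\hat\phi-\phi|\lesssim a^m,\qquad\mathbb E(\hat\phi-\phi)^4\lesssim m^{-2},\qquad m\,\mathbb E(\hat\phi-\phi)^2=v+O(m^{-1/2}).$$

*Proof.* Let $A_t$ be the number at risk, $M$ the martingale of the death counting process, and $Y^*$ the largest observed time. Gill's identity [13] states that
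$$\frac{\hat S_t}{S_{t\wedge Y^*}}=1-L_t,\qquad L_t=\int_0^t\frac{\hat S_{s-}}{S_s}\,\frac{1\{A_s>0\}}{A_s}\,dM_s.$$
Thus $L$ is a martingale bounded by $1/h$. Put $G=-\int_0^1S_tL_t\,dt=-\int_0^1\phi_t\,dL_t$. Then $G$ is bounded and centered, and $\hat\phi-\phi=G$ outside the event $\{Y^*<1\}$, which has probability at most $a^m$. This proves the first claim.

Deaths occur at distinct risk-set sizes exceeding $A_1$, so the quadratic variation satisfies
$$[L]_1\le h^{-2}\sum_{i>A_1}i^{-2}\lesssim(A_1+1)^{-1}.$$
Each $A_t$ is binomial with success probability $S_tC_t\ge h$. The Burkholder–Davis–Gundy inequality therefore gives $\mathbb E\sup_tL_t^4\lesssim m^{-2}$, and the second claim follows. Finally,
$$m\,\mathbb EG^2=\int_0^1\phi_t^2\;\mathbb E\Big[(1-L_{t-})^2\,\frac{m\,1\{A_t>0\}}{A_t}\Big]d\Lambda_t.$$
The expectation is $1/(S_tC_t)+O(m^{-1/2})$, by binomial concentration and the bounds on $L$. ∎

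### A.2 Merging cohorts under improving survival

Consider a mixture of cohorts. Let $H_t$ be the corresponding mixture of the products $S_{z,t}C_{z,t}$, and define
$$d\tilde\Lambda_t=\frac{\mathbb P(Y\in dt,\ \Delta=1)}{H_t},\qquad\tilde S=e^{-\tilde\Lambda},\qquad\tilde C=H/\tilde S.$$
The law of $(Y,\Delta)$ under the mixture is that of a single cohort with curves $\tilde S,\tilde C$ (cf. [14]). This cohort satisfies (2.1), so Lemma 4 applies to it. Denote its area and variance by $\tilde\phi$ and $\tilde v$.

**Lemma 5.** *In an improving model, let $z_0\le\dots\le z_J$. For each $j$, let $\tilde\phi_j,\tilde v_j$ belong to any mixture of the cohorts in $[z_{j-1},z_j]$. Then*
$$\sum_{j=1}^J\ \max_{z_{j-1}\le z\le z_j}\big(|\tilde\phi_j-\phi_z|+|\tilde v_j-v_z|\big)=O(1).$$

*Proof.* For cohorts $y$ and $z$, set
$$\pi(y,z)=\int_0^1C_{z,t}\,|dS_{y,t}|+S_{y,1}C_{z,1}=1-\int_0^1S_{y,t}\,|dC_{z,t}|.$$
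This lies in $[0,1]$. The first expression shows that it is nonincreasing in $z$, and the second that it is nonincreasing in $y$. Hence the numbers
$$\varepsilon_j=\pi(z_{j-1},z_{j-1})-\pi(z_j,z_j)+\phi_{z_j}-\phi_{z_{j-1}}$$
are nonnegative and sum to at most $2$. It suffices to bound the $j$th summand by $O(\varepsilon_j)$.

Fix $j$. Let $S^-\le S^+$ and $C^-\le C^+$ be the extreme curves of the cohorts in $[z_{j-1},z_j]$. For every $z$ in this range, monotonicity of $\pi$ and $\phi$ shows that each of
$$\int(C^+-C^-)\,|dS_z|,\qquad\int(S^+-S^-)\,|dC^+|,\qquad\int(S^+-S^-)\,dt$$
is at most $\varepsilon_j$.

Let $\bar S$ be the mixture of the $S_z$, and $\bar\Lambda=-\log\bar S$. Then $H$ lies between $C^-\bar S$ and $C^+\bar S$, and the measure $\mathbb P(Y\in dt,\Delta=1)$ lies between $C^-|d\bar S|$ and $C^+|d\bar S|$. Hence $d\tilde\Lambda/d\bar\Lambda\in[C^-/C^+,\,C^+/C^-]$, and
$$\int|d\tilde\Lambda-d\bar\Lambda|\le h^{-2}\int(C^+-C^-)\,|d\bar S|. \tag{A.2}$$
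The right side is $O(\varepsilon_j)$. Thus $\sup_t|\tilde S_t-\bar S_t|=O(\varepsilon_j)$, and $|\tilde\phi_j-\phi_z|=O(\varepsilon_j)$.

For the variances, write
$$v(S,C)=\int_0^1\frac{\phi_t^2\,d\Lambda_t}{S_tC_t}=-\phi_0^2+2\int_0^1\frac{\phi_t}{C_t}\,dt-\int_0^1\frac{\phi_t^2}{S_t}\,d\Big(\frac1{C_t}\Big),$$
where the second form follows by integration by parts. All denominators are at least $h^2$ for the curves considered here. By the first form and (A.2),
$$\tilde v_j=v(\bar S,C^+)+O(\varepsilon_j),\qquad v_z=v(S_z,C^+)+O(\varepsilon_j).$$
By the second form, $v(\bar S,C^+)-v(S_z,C^+)=O(\varepsilon_j)$, since $\bar S$ and $S_z$ both lie between $S^-$ and $S^+$. ∎

*Proof of Theorem 1(a).* Generate the labels $Z_i$ by applying the quantile function of $Z$ to independent uniform variables $V_i$. Sorting by $V_i$ then sorts by cohort with random tie-breaking. Let $\mathcal D$ be the $\sigma$-field generated by the $V$-values of the dividers. Let $z_j$ be the cohort of divider $j$, and put $z_0=1$.

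Given $\mathcal D$, the $J$ groups are independent samples of size $m$ from mixtures as in Lemma 5. Every member of run $j$ has its cohort in $[z_{j-1},z_j]$, and at most $m$ individuals are left over. Therefore, for $g$ equal to $\phi$, $\phi^2$ or $v$,
$$\frac1J\sum_j\tilde g_j=\frac1n\sum_ig_{Z_i}+O(1/J). \tag{A.3}$$
Note that $1/J=O(n^{-2/3})$.

Put $\xi_j=\hat\phi_{(j)}-\tilde\phi_j$, and write $\sqrt n(\hat\mu-\mu)=B_1+B_2$ with
$$B_1=\sqrt n\Big(\frac1J\sum_j\tilde\phi_j-\mu\Big),\qquad B_2=\frac{\sqrt n}J\sum_j\xi_j.$$
The term $B_1$ is $\mathcal D$-measurable, and by (A.3) it equals $n^{-1/2}\sum_i(\phi_{Z_i}-\mu)+o(1)$. Given $\mathcal D$, the summands of $B_2$ are independent. By Lemma 4 their means sum to $o(1)$, their variances sum to $J^{-1}\sum_j\tilde v_j+o(1)$, and their fourth moments sum to $O(1/J)$. Both terms are thus bounded in $L^2$, which proves the risk bound.

For the limit, pass to a subsequence along which the two sums in (2.2) converge, say to $\sigma_1^2$ and $\sigma_2^2$. Then $B_1\xrightarrow{d}N(0,\sigma_1^2)$. By (A.3) and Lyapunov's theorem, $\mathbb E[e^{itB_2}\mid\mathcal D]\xrightarrow{p}e^{-t^2\sigma_2^2/2}$. Hence $B_1+B_2\xrightarrow{d}N(0,\sigma_1^2+\sigma_2^2)$.

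The first term of $\hat\sigma^2$ converges in probability to $\sigma_1^2$, by (A.3) and $\mathbb E\xi_j^2\lesssim1/m$. For the second term, Lemma 5 gives $\sum_j|\tilde\phi_{j+1}-\tilde\phi_j|=O(1)$, so
$$\frac mJ\sum_j(\tilde\phi_{j+1}-\tilde\phi_j)^2=O(m/J)\to0.$$
By Lemma 4, $\frac m{2J}\sum_j(\xi_{j+1}-\xi_j)^2$ has conditional mean $J^{-1}\sum_j\tilde v_j+o(1)$ and conditional variance $O(1/J)$. The cross term vanishes by the Cauchy–Schwarz inequality. So the second term converges in probability to $\sigma_2^2$. Every subsequence has a further subsequence of this kind, which completes the proof. ∎

### A.3 Indistinguishable cohorts under worsening survival

A *profile* is a finite union of intervals $E\subset[0,a)$. It marks the quantiles of the follow-up time at which departures are deaths. Put
$$s(E)=\exp\Big(-\int_E\frac{du}{1-u}\Big).$$
The *word of length $j$* of $E$ is the random vector $(1_E(U_{(1)}),\dots,1_E(U_{(j)}))$, where the $U_{(i)}$ are the order statistics of $j$ independent uniform variables on $[0,a)$.

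We use the following result from [10]. For every $N$ and $\eta>0$, there are bounded random integers $X_1<\dots<X_N$ such that any two subvectors of equal length are within $\eta$ in total variation.

**Lemma 6.** *Suppose that the words of length $j$ of two profiles $E_+$ and $E_-$ have the same law for every $j<k$. Then, for $0<q\le1/d$,*
$$R^\downarrow(n,d)\ge\frac{(d-1)q}2\,\big|s(E_+)-s(E_-)\big|\,\Big(1-d\binom nkq^k\Big).$$

*Proof.* Give cohorts $2,\dots,d$ prevalence $q$ each. Give cohort $1$ the remainder, with $S_{1,t}=C_{1,t}=1$. Choose disjoint time windows $I_2,\dots,I_d\subset(0,\delta)$, with later cohorts in earlier windows.

For $z\ge2$, let $\Gamma_z:[0,a)\to I_z$ be a strictly increasing map, called the clock. Let $u_z(t)$ be the Lebesgue measure of $\{u:\Gamma_z(u)\le t\}$. It is continuous in $t$ and nondecreasing in $z$. For $E\in\{E_+,E_-\}$, define
$$S_{z,t}=s\big([0,u_z(t))\cap E\big),\qquad C_{z,t}=s\big([0,u_z(t))\setminus E\big).$$
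Both are nonincreasing in $z$, and their product is $1-u_z(t)\ge h$. The model is therefore worsening, whatever the clocks. Its area is within $\delta$ of
$$\mu_\pm=1-(d-1)q\,\big(1-s(E_\pm)\big).$$
An observation from cohort $z\ge2$ is generated by a uniform variable $U$ on $[0,1)$. If $U\ge a$, then $(Y,\Delta)=(1,0)$. Otherwise $(Y,\Delta)=(\Gamma_z(U),1_E(U))$.

Now draw the clocks independently. Divide $[0,a)$ into $N$ equal slots, take a copy of the vector $X$ above for each cohort, and set
$$\Gamma_z\big(a(i-1+x)/N\big)=\ell_z(X_i+x),\qquad 1\le i\le N,\quad 0\le x<1.$$
Here $\ell_z$ is a fixed increasing affine map that sends all possible values of $X_i+x$ into $I_z$. Let $\mathbb P_\pm$ be the laws of the data, averaged over the clocks.

Condition on the labels and on which individuals have $Y<1$. This information has the same law under $\mathbb P_+$ and $\mathbb P_-$, and given it the cohorts are independent. Consider a cohort with $j<k$ such individuals. With probability $1-o(1)$ as $N\to\infty$, their $U$-values occupy distinct slots, none containing an endpoint of $E$.

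Given such slots, the word is determined, and the ordered times are within $\eta$ of a law that depends on neither the slots nor $E$. Thus the joint law of the ordered times and the word is within $\eta+o(1)$ of a product law, which by hypothesis is the same for both profiles. The assignment of ranks to individuals is an independent uniform permutation.

The probability that one of the cohorts $2,\dots,d$ has $k$ or more members is at most $d\binom nkq^k$. Hence
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le d\binom nkq^k+2d\,(\eta+o(1)).$$
By the two-point bound, every estimator has maximal risk at least $\frac12|\mu_+-\mu_-|(1-\mathrm{TV})-\delta$. Let $N\to\infty$ and $\eta,\delta\to0$. ∎

The next profiles switch at Uhrig's pulse times [8]. The first half of the proof is the argument of Yang and Liu [9], restated for words.

**Lemma 7.** *For $k\ge1$, let*
$$E_\pm=\big\{\tfrac a2(1-\cos\vartheta):\ 0<\vartheta<\pi,\ \pm\sin k\vartheta>0\big\}.$$
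*Their words of length $j$ have the same law for every $j<k$. Moreover, $s(E_+)$ and $s(E_-)$ are, in some order, the two numbers*
$$\sqrt h\,\Big(\frac{1+\rho^k}{1-\rho^k}\Big)^{\pm1}.$$
*In particular, $|s(E_+)-s(E_-)|\ge4\sqrt h\,\rho^k$.*

*Proof.* Let
$$\chi(\vartheta)=\operatorname{sgn}\sin k\vartheta=\frac4\pi\sum_{l\ge1,\ l\text{ odd}}\frac{\sin lk\vartheta}l.$$
The probability of a given word under $E_\pm$ is a fixed multiple of
$$\int_{0<\vartheta_1<\dots<\vartheta_j<\pi}\ \prod_{i=1}^j\big(1\pm e_i\chi(\vartheta_i)\big)\sin\vartheta_i\,d\vartheta_i,$$
where the signs $e_i\in\{-1,1\}$ encode the word. It suffices to show that each term of the expanded product with an odd number of factors $\chi$ integrates to zero.

Up to sign, such a term is $F_j(\pi)$, where $F_0=1$, $F_i(\vartheta)=\int_0^\vartheta f_iF_{i-1}$, and each $f_i$ is $\sin$ or $\chi\sin$. Let $p_i\in\{0,1\}$ be the parity of the number of factors $\chi$ among $f_1,\dots,f_i$. We claim that, for $i<k$, the function $F_i$ is $2\pi$-periodic, satisfies $F_i(-\vartheta)=(-1)^{p_i}F_i(\vartheta)$, and has all its Fourier frequencies in
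$$\Sigma_i=p_ik+2k\mathbb Z+[-i,i].$$

The claim holds for $i=0$. If it holds for $i-1$, then $f_iF_{i-1}$ has its frequencies in $\Sigma_i$, and there are two cases.

- If $p_i=0$, the product is odd and so has mean zero. Its integral $F_i$ is periodic and even. Integration can add only the frequency $0$, which lies in $\Sigma_i$.
- If $p_i=1$, the product is even, and it has mean zero because $0\notin\Sigma_i$. Its integral is periodic and odd, so no constant term appears.

This proves the claim. When $p_j=1$, the function $F_j$ is continuous, odd and $2\pi$-periodic, so $F_j(\pi)=0$.

For the survival probabilities, (A.1) and the substitution $u=\frac a2(1-\cos\vartheta)$ give
$$\frac{du}{1-u}=\frac{2\rho\sin\vartheta\,d\vartheta}{1+\rho^2+2\rho\cos\vartheta}=-2\sum_{i\ge1}(-\rho)^i\sin i\vartheta\,d\vartheta.$$
Integrating against $\chi$ over $(0,\pi)$ yields
$$\Big|\log\frac{s(E_+)}{s(E_-)}\Big|=4\sum_{l\ge1,\ l\text{ odd}}\frac{\rho^{lk}}l=2\log\frac{1+\rho^k}{1-\rho^k}.$$
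The two profiles partition $[0,a)$ up to finitely many points, so $s(E_+)s(E_-)=h$. These two equations give the stated values. ∎

*Proof of the lower bound in Theorem 1(b).* If $d=1$, then $r(n,d)\lesssim1/n$ and the bound from Section A.1 suffices. For $d\ge2$ and $k\ge1$, take
$$q=\min\Big\{\frac1d,\ \frac{k\,d^{-1/k}}{2en}\Big\}. \tag{A.4}$$
Then $d\binom nkq^k\le d(enq/k)^k\le\frac12$, and $(d-1)q\gtrsim\min\{1,kd^{1-1/k}/n\}$. Apply Lemmas 6 and 7, and maximize over $k$. ∎

### A.4 A matching estimator

We first show that $m$ members of a cohort suffice to reduce the bias to the order $\rho^m$.

**Lemma 8.** *For each $m\ge1$ there is a statistic $\psi_m$ of $m$ independent observations such that, for every cohort satisfying (2.1),*
$$|\mathbb E\psi_m-\phi|\le2\rho^m,\qquad|\psi_m|\le(4/h)^m.$$

*Proof.* Fix $t\le1$. Push the measure $\mathbb P(Y\in ds,\Delta=1)$ on $[0,t]$ forward by $s\mapsto1-S_sC_s$. The image has a density $w$ on $[0,a]$ with $0\le w\le1$. Define
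$$f(\zeta)=\exp\Big(-\int_0^a\frac{w(u)}{\zeta-u}\,du\Big),\qquad\zeta\in\mathbb C\setminus[0,a],$$
so that $f(1)=S_t$.

For $\operatorname{Im}\zeta>0$ the exponent has imaginary part in $[0,\pi)$, so $\operatorname{Im}f(\zeta)\ge0$. Also, $f$ is real on $\mathbb R\setminus[0,a]$ and $f(\infty)=1$. The Nevanlinna representation (cf. [12]) therefore gives a finite positive measure $\nu$ on $[0,a]$ with
$$f(\zeta)=1-\int\frac{\nu(du)}{\zeta-u}.$$
Put $c_j=\int u^{j-1}d\nu$ and $\beta_j=j\int u^{j-1}w(u)\,du$. Expanding at infinity,
$$1-\sum_{j\ge1}c_j\zeta^{-j}=\exp\Big(-\sum_{j\ge1}\frac{\beta_j}j\zeta^{-j}\Big).$$
So $c_j$ is a universal linear combination of products $\beta_{j_1}\cdots\beta_{j_l}$ with $j_1+\dots+j_l=j$. Its coefficients have absolute sum $1$, because $\exp(\sum_jy^j/j)=1/(1-y)$.

Now $\beta_j$ is the probability that the largest of $j$ follow-up times is an observed death in $[0,t]$. Replacing each factor by the corresponding indicator, on disjoint sets of observations, gives an unbiased estimator $\hat c_j(t)$. It uses $j$ observations and satisfies $|\hat c_j(t)|\le1$.

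Let $p$ be the Chebyshev polynomial of degree $m$ for $[0,a]$, normalized so that $p(1)=1$. By (A.1), $|p|\le2\rho^m$ on $[0,a]$. Write
$$\frac{1-p(u)}{1-u}=\sum_{j=1}^mb_ju^{j-1},\qquad\check S_t=1-\sum_{j=1}^mb_j\hat c_j(t).$$
Then
$$|\mathbb E\check S_t-S_t|=\Big|\int\frac{p(u)}{1-u}\,\nu(du)\Big|\le2\rho^m(1-S_t).$$
The roots of $p$ lie in $[0,a]$, so its coefficients have absolute sum at most $(2/h)^m$. Each $b_j$ is a partial sum of them. Hence $|\check S_t|\le1+m(2/h)^m\le(4/h)^m$. Take $\psi_m=\int_0^1\check S_t\,dt$. ∎

**Lemma 9.** *Draw $N\ge1$ independent labels from any distribution on at most $b$ values, and let $K$ be the largest multiplicity. Then*
$$N\,\mathbb E\rho^K\lesssim\max_{k\ge1}\rho^k\min\{N,\,kb^{1-1/k}\}.$$

*Proof.* The sequence $t_k=kb^{1-1/k}$ increases from $1$ to infinity. If $N<8$, the term $k=1$ suffices. Otherwise, let $k$ be the largest integer with $8t_k\le N$. We show that
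$$\mathbb P(K<k)\le2\exp(-2^k). \tag{A.5}$$

If $N\ge kb$, then $K\ge k$ by the pigeonhole principle. Otherwise $\lambda=N/(2b)$ satisfies $4kb^{-1/k}\le\lambda<k/2$, so
$$\mathbb P(\mathrm{Poi}(\lambda)\ge k)\ge e^{-\lambda}(\lambda/k)^k\ge2^k/b.$$
Replace $N$ by a Poisson variable of mean $N/2$, which is at most $N$ with probability at least $\frac12$. The multiplicities become independent Poisson variables whose means $\lambda_1,\dots,\lambda_b$ average to $\lambda$. The function $x\mapsto\mathbb P(\mathrm{Poi}(x)<k)$ is a gamma survival function and is log-concave. Since $K$ can only increase with the number of draws,
$$\mathbb P(K<k)\le2\prod_{i=1}^b\mathbb P(\mathrm{Poi}(\lambda_i)<k)\le2(1-2^k/b)^b.$$
This proves (A.5). It follows that $\mathbb E\rho^K\le\rho^k+2\exp(-2^k)\lesssim\rho^{k+1}$. By the choice of $k$, also $N\le8\min\{N,t_{k+1}\}$. ∎

*Proof of the upper bound in Theorem 1(b).* Write $r=r(n,d)$. If $d>n^2$, then $r\ge\rho^2$ and there is nothing to prove. The case $d<\sqrt n$ follows from the case $d=\lceil\sqrt n\rceil$, by monotonicity and $r\lesssim d/n$. So assume $\sqrt n\le d\le n^2$.

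*Parameters.* Put $\omega=\min\{1,d/n\}$. Taking $k=\lceil\sqrt{\log n}\rceil$ in (2.4) gives $r\gtrsim\omega\,e^{-(\kappa+2)\sqrt{\log n}}$. For this proof only, set
$$\ell=\lceil h^{-1}\log n\rceil,\qquad m=\lceil\alpha_1\sqrt{\log n}\rceil,\qquad J=\lceil e^{\alpha_2\sqrt{\log n}}\rceil.$$
Choose $\alpha_1$ and then $\alpha_2$, depending only on $h$, so large that
$$\ell\omega\rho^m\lesssim r,\qquad\ell\omega\,(4/h)^mJ^{-1/2}\lesssim r. \tag{A.6}$$
For large $n$ we have $J\le d$ and $2\ell J\le n$.

*The estimator.* Set aside $J$ observations as a pilot sample, leaving $n'=n-J$. Cut $\{1,\dots,d\}$ into at most $J$ intervals of at most $b=\lceil d/J\rceil$ labels. Cut further so that each pilot label stands alone. This gives at most $3J$ intervals, called blocks.

Let $n_z$ be the cohort counts among the remaining observations, and $\hat q_z=n_z/n'$. Call a cohort large if $n_z\ge\ell$, and small otherwise. For a block $I$, put
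$$N_I=\sum_{z\in I}n_z,\qquad K_I=\max_{z\in I}n_z,\qquad W_I=\sum_{z\in I,\ z\text{ small}}\hat q_z.$$
If $N_I>0$, let $z_I$ be the first cohort in $I$ with count $K_I$. Let $\hat\psi_I$ be the statistic of Lemma 8 applied to its first $K_I\wedge m$ members. With $\hat\phi_z$ the Kaplan–Meier area of cohort $z$, define
$$\check\mu=\sum_{z\text{ large}}\hat q_z\hat\phi_z+\sum_{I:\,N_I>0}W_I\hat\psi_I.$$

*Error decomposition.* First, $\mathbb E|\sum_z\hat q_z\phi_z-\mu|\lesssim n^{-1/2}$. Now condition on all labels. There are four further errors.

1. By Lemma 4, the large cohorts contribute bias $O(a^\ell)=O(1/n)$ and variance $O(1/n)$.
2. Since $\phi_z$ is monotone, its oscillations over the blocks sum to at most $1$. Replacing $\phi_z$ by $\phi_{z_I}$ for the small cohorts therefore costs at most $\max_IW_I$.
3. The $\hat\psi_I$ are independent, so their weighted sum has standard deviation at most $(4/h)^m(\sum_IW_I^2)^{1/2}$.
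4. Their total bias is at most $2\sum_IW_I(\rho^m+\rho^{K_I})$.

Altogether,
$$\mathbb E|\check\mu-\mu|\lesssim n^{-1/2}+(4/h)^m\Big(\mathbb E\sum_IW_I^2\Big)^{1/2}+\rho^m\,\mathbb E\sum_IW_I+\frac1n\,\mathbb E\sum_IN_I\rho^{K_I}. \tag{A.7}$$

*The weights.* We have $\sum_IW_I\le\min\{1,d\ell/n'\}\lesssim\ell\omega$. We claim also that
$$\mathbb E\sum_IW_I^2\lesssim\ell^2\omega^2/J.$$
If $d\le n$, this follows from $W_I\le b\ell/n'\lesssim\ell\omega/J$.

Suppose $d>n$. The blocks consisting of a pilot label contribute at most $\ell/n'$. Two non-pilot observations can share one of the other blocks only if they are adjacent when sorted together with the pilot labels, with ties broken at random. By exchangeability this has probability $2/(J+2)$. So the other blocks contribute at most $1/n'+2/(J+2)$ in expectation, which proves the claim.

By (A.6), the second and third terms of (A.7) are $O(r)$.

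*The last term.* For every $k\ge1$,
$$\frac{Jb^{1-1/k}}{d^{1-1/(k+1)}}\le2\exp\Big(\frac{\log J}k-\frac{\log d}{2k^2}\Big)\le2\exp\Big(\frac{(\log J)^2}{2\log d}\Big)=O(1).$$
Consequently,
$$\rho^k\min\{N_I,kb^{1-1/k}\}\lesssim\Big(\frac{N_I}n+\frac1J\Big)\rho^{k+1}\min\{n,(k+1)d^{1-1/(k+1)}\}\le\Big(\frac{N_I}n+\frac1J\Big)nr.$$
Apply Lemma 9 to each nonempty block, conditionally on the pilot labels and on $N_I$. Summing over at most $3J$ blocks shows that the last term of (A.7) is $O(r)$. ∎

### A.5 The remaining statements

*Proof of Theorem 1(c).* The profiles
$$E_+=[0,\sqrt h-h),\qquad E_-=[1-\sqrt h,\,1-h) \tag{A.8}$$
have equal length, so their words of length one have the same law. Also $s(E_+)=1-\sqrt h+h$ and $s(E_-)=\sqrt h$. Lemma 6 with $k=2$ and $q=1/d$ gives $\liminf R^\downarrow\ge\frac12(1-\sqrt h)^2$.

For the upper bound we count every censored individual as a survivor, as in Peterson's bound [15]. In any cohort, $p_t=\mathbb P(Y\le t,\Delta=1)$ lies between $C_t(1-S_t)$ and $1-S_t$. Hence
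$$0\le(1-p_t)-S_t\le(1-S_t)(1-C_t)\le\big(1-\sqrt{S_tC_t}\big)^2\le(1-\sqrt h)^2.$$
The estimator
$$\frac1n\sum_i(\Delta_iY_i+1-\Delta_i)-\frac12(1-\sqrt h)^2$$
therefore has risk at most $\frac12(1-\sqrt h)^2+n^{-1/2}$, with no order assumed. Since $R^\downarrow\le R$, both limits follow. ∎

*Proof of Corollary 2.* (i) Put $k_*=\sqrt{(\log d)/\kappa}$. Then
$$\rho^kd^{-1/k}=e^{-2\sqrt{\kappa\log d}}\;e^{-\kappa(k-k_*)^2/k}.$$
The quantity $ke^{-\kappa(k-k_*)^2/k}$ is at most $2k_*$ for $k\le2k_*$, and at most $ke^{-\kappa k/4}=O(1)$ for larger $k$. This gives the upper bound. At $k=\lceil k_*\rceil$ the quantity is $\asymp k_*$. For this $k$ we also have $kd^{-1/k}=O(1)$, so when $d\le n$ the truncation at $1$ in (2.4) changes only the constant.

(ii) The function $g(x)=x\sqrt{\log x}\,e^{-2\sqrt{\kappa\log x}}$ is regularly varying with index $1$. At $x=\sqrt{n/\log n}\,e^{\sqrt{2\kappa\log n}}$ we have $2\sqrt{\kappa\log x}=\sqrt{2\kappa\log n}+O(1)$, so $g(x)\asymp\sqrt n$. The claim follows from (i) and monotonicity of the risk in $d$.

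(iii) By (2.4), $r(n,d_n)\to0$ if and only if $d_n^{1-1/k}/n\to0$ for every fixed $k$. This is equivalent to the stated condition.

(iv) Use the construction of Lemma 6 with $q=1/d$ and the profiles (A.8). Give both populations the same clocks. Population 1 has profile $E_+$. Population 2 has profile $E_+$ under the null and $E_-$ under the alternative.

Under the null the two curves coincide. Under the alternative their areas differ by more than $\gamma$, once $d$ is large and $\delta$ is small. All $2n$ labels are distinct with probability tending to one. The total variation argument of Lemma 6 then shows that the two averaged laws can be made $o(1)$ apart. The average power is therefore at most $\alpha+o(1)$. ∎

*Proof of Proposition 3.* We replace the random clock by a random phase. Let $d\ge2$, $k\ge1$ and $\lambda=\frac13\log(1/h)$. For a phase $\vartheta$, define the at-risk probability on a reference window $[0,3]$ by
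$$H(x)=e^{-\lambda x}\big(1+\epsilon\cos(2\pi x+\vartheta)\big),\qquad1\le x\le2,$$
extended linearly to $H(0)=1$ and $H(3)=h$. Let observed deaths have density
$$f_\pm(x)=\tfrac\lambda4e^{-\lambda x}\big(1\pm\cos(k(2\pi x+\vartheta))\big)\,1_{[1,2]}(x),$$
and let observed censorings have density $-H'-f_\pm$. For a small $\epsilon=\epsilon(h)>0$, both densities are nonnegative and both hazard rates are $O(1)$.

Put $\rho_0=(1-\sqrt{1-\epsilon^2})/\epsilon$. The total death hazard is
$$\int_1^2\frac{f_\pm}H\,dx=\frac{\lambda\,\big(1\pm(-\rho_0)^k\big)}{4\sqrt{1-\epsilon^2}},$$
which does not depend on $\vartheta$. So the terminal values of the two curves, $s_\pm$ and $h/s_\pm$, are free of the phase, and $|s_+-s_-|\gtrsim\rho_0^k$.

As a function of $\vartheta$, the likelihood of one observation has the form $G_0\pm G_1$. Here $G_0$ has frequencies in $\{-1,0,1\}$ and $G_1$ has frequencies in $\{-k,k\}$. In a product of fewer than $k$ likelihoods, a term with an odd number of factors $G_1$ has no constant Fourier coefficient. After averaging over a uniform phase, the two signs therefore give the same law.

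Use the prevalences of Lemma 6 with $q$ as in (A.4), again with no events in cohort $1$. Give cohorts $2,\dots,d$ independent uniform phases. Rescale their reference windows onto disjoint intervals of length $1/(2d)$ in $[0,\frac12]$, with later cohorts in earlier windows. Since these cohorts share their terminal values, the model is worsening. Its hazard rates are $O(d)$.

A cohort whose window starts at $t_z$ has area within $1/(2d)$ of $t_z+(1-t_z)s_\pm$. So $\mu$ is within $q$ of a constant $\mu_\pm$, where $|\mu_+-\mu_-|\gtrsim dq\rho_0^k$. The averaged laws have total variation distance at most $d\binom nkq^k\le\frac12$. Hence the minimax risk is at least $c\,dq\rho_0^k-q$ for some $c=c(h)>0$.

If $k\le\sqrt n$, then $q\le n^{-1/2}$. If $k>\sqrt n$, then $\rho_0^k\lesssim n^{-1/2}$. The two-point example of Section A.1 has bounded hazards, so the risk is also $\gtrsim n^{-1/2}$. Combining these bounds and maximizing over $k$ proves the proposition. ∎
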